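# Permutation Rank of Low-rank Matrices: Exact Decompositions and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation rank of a non-negative matrix is the least number of non-negative terms, each monotone under its own ordering of rows and columns, that sum to it. It is at most the non-negative rank. We ask whether it is also controlled by the ordinary rank. Let $\kappa$ be the ratio of the largest entry to the smallest non-zero entry. We first prove that every non-negative matrix of rank at most four has permutation rank polylogarithmic in $\kappa$, whatever its dimensions. The non-negative rank, in contrast, can be a power of $\kappa$ already at rank three. Second, we show that a power of $\log\kappa$ is necessary at rank three, and a power of $\kappa$ at rank six. This determines the type of growth at every rank except five. Finally, we apply these results to noisy matrix completion. The oracle inequality for the permutation-rank model gives a nearly optimal rate for all matrices of rank at most four, but loses a polynomial factor at rank six.

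## 1 Introduction

Methods for matrix completion rely on a structural assumption about the unknown matrix. In a recommender system with $n$ users and $d$ items, for instance, the matrix $M^*\in[0,1]^{n\times d}$ of preferences is usually assumed to have low rank. Shah, Balakrishnan and Wainwright [SBW19] proposed an alternative, in which each latent feature orders the users and the items but need not act multiplicatively.

**Three notions of rank:** Call a real matrix *bimonotone* if its rows and columns can be ordered so that the entries are non-decreasing along every row and every column. For a non-negative matrix $M$, the *permutation rank* $\bar\rho(M)$ is the least number of non-negative bimonotone matrices that sum to $M$. Requiring the summands to have rank one gives the *non-negative rank* $\bar r(M)$. We have
$$
\bar\rho(M)\le\bar r(M)\qquad\text{and}\qquad \operatorname{rank}(M)\le\bar r(M).
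$$
Proposition 1 of [SBW19] shows that the first inequality is the only general relation between $\bar\rho$ and $\bar r$. The triangular all-ones matrix shows that the permutation rank can be one while the ordinary rank is full.

**The remaining comparison:** These facts leave a basic question about the model unanswered.

> *Does a non-negative matrix of low ordinary rank have low permutation rank?*

Latent factors usually have both signs, so the answer decides whether the permutation-rank model contains the usual low-rank model. The non-negative rank is of no help, since it can be polynomially large at rank three [FRT12].

To make the question quantitative, define the *spread* of a non-zero non-negative matrix as the ratio of its largest entry to its smallest non-zero entry. A matrix of $b$-bit integers has spread at most $2^b$. For $\kappa\ge2$, let
$$
\rho^*(r,\kappa):=\sup\{\bar\rho(M)\;:\;M\ge0,\ \operatorname{rank}(M)\le r,\ M\text{ has spread at most }\kappa\},
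$$
where the supremum runs over matrices of all dimensions.

**Outline and main contributions:** The following table summarizes the worst-case growth for each fixed rank. Its last two entries in the right-hand column are proved in this paper.

| Ordinary rank | Non-negative rank | Permutation rank |
|---|---|---|
| $r\le2$ | at most $2$ [CR93] | at most $2$ |
| $r=3,4$ | $\kappa^{\Omega(1)}$ [FRT12] | $(\log\kappa)^{\Theta(1)}$ |
| $r\ge6$ | $\kappa^{\Omega(1)}$ [FRT12] | $\kappa^{\Theta(1)}$ |

Our main result is the upper bound at rank four. We do not resolve rank five.

Section 2 states these results. Section 3 derives consequences for approximation and noisy completion, which need no assumption on the spread. Section 4 contains the proofs, and Section 5 discusses open problems.

## 2 Main results on decomposing low-rank matrices

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

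### 2.1 Ranks three and four

**Theorem 1.** *Let $\kappa\ge2$.*

*(a) Every non-negative matrix $M$ of rank at most four and spread at most $\kappa$ satisfies*
$$
\bar\rho(M)\le C\log^{45}\kappa .
$$

*(b) Conversely, there is a non-negative matrix $M$ of rank at most three and spread at most $\kappa$ with*
$$
\bar\rho(M)\ge c\sqrt{\log\kappa}.
$$

See Sections 4.1 and 4.2 for the proof. The decomposition in part (a) is exact, the entries may be arbitrary real numbers, and the bound does not involve $n$ or $d$. We have not tried to optimize the exponent.

**Comparison with non-negative rank:** The slack matrix of a polytope records the slack of each facet inequality at each vertex. Its rank is the dimension plus one, and its non-negative rank is the extension complexity of the polytope [Yan91].

Fiorini, Rothvoß and Tiwary [FRT12, Theorem 8] show that some $n$-gons with vertices in $[2n]\times[4n^2]$ have extension complexity $\Omega(\sqrt{n/\log n})$. These polygons have integer slack matrices of rank three and spread $\kappa=O(n^3)$. The non-negative rank can therefore be as large as $\kappa^{1/6-o(1)}$. By Theorem 1(a), every polygon or three-dimensional polytope with polynomially bounded integer vertices has a slack matrix of polylogarithmic permutation rank.

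**Link to past work:** The comparison of rank with non-negative rank has a long history; see [BL09, FRT12, Shi14, KSZ22]. Logarithmic upper bounds are known there for special families, such as regular polygons [BN01]. To our knowledge, the permutation rank of low-rank matrices has not been studied, and the only general upper bounds were those inherited from the non-negative rank.

The closest relative of Theorem 1(a) comes from order theory. Following Schnyder [Sch89], Brightwell and Trotter [BT93] proved that the face poset of a three-dimensional polytope has order dimension four. It follows that the *support* of its slack matrix is a union of four bimonotone patterns. Theorem 1(a) can be viewed as a counterpart for the values of the entries.

Our proof uses the partial Legendre transform [Roc70], in a form resembling the Pythagorean decomposition of a divergence in mixed coordinates [Ama01]. It also lets many separate blocks share a few terms, at a cost that is subtracted from other entries. A device of this kind appears for non-negative rank in [Shi14, KSZ22].

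### 2.2 Rank six and above

The obstruction at rank six is an explicit matrix of squared residuals of points from lines. Let $N\ge2$, $n=N^2$ and $\Gamma=\{0,\frac1N,\dots,\frac{N-1}N\}$. Define the $n\times n$ matrix $Z$ by
$$
Z_{(a,b),(x,y)}:=(y-ax-b)^2,\qquad a,b,x,y\in\Gamma. \tag{1}
$$
Each column is a polynomial of degree at most two in $(a,b)$. Hence $Z$ has rank at most six, and this remains true after adding a constant to all entries.

**Theorem 2.** *(a) Every non-negative matrix $M$ with $\max_{i,j}|M_{ij}-Z_{ij}|\le1/n$ satisfies*
$$
\bar\rho(M)\ge c\,\frac{n^{1/5}}{\log n}.
$$

*(b) For all $r\ge6$ and $\kappa\ge2$,*
$$
c\,\frac{\kappa^{1/5}}{\log\kappa}\le\rho^*(r,\kappa)\le(Cr^2\kappa)^{2r}.
$$
*The upper bound holds for every $r\ge1$.*

See Section 4.3 for the proof.

**Link to past work:** The matrix $Z$ is a submatrix of the slack matrix of the $3\times3$ positive semidefinite cone. Fawzi [Faw19] showed that this cone has no second-order cone representation. The analytic step in our proof is the classical half-derivative smoothing of the planar Radon transform. Related Fourier arguments for point–line incidences appear in communication complexity [CHHS23, GHRS26].

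## 3 Consequences for the permutation-rank model

### 3.1 Approximation without a bound on the spread

A small perturbation controls the spread without increasing the rank. Theorem 1(a) therefore gives an approximation result for all matrices of rank four.

**Proposition 1.** *Let $M\in[0,1]^{n\times d}$ have rank at most four, and let $\epsilon\in(0,\frac12]$. There is a matrix $M'\in[0,1]^{n\times d}$ with*
$$
\max_{i,j}|M_{ij}-M'_{ij}|\le\epsilon\qquad\text{and}\qquad\bar\rho(M')\le C\log^{45}(1/\epsilon).
$$

By Theorem 2(a), the corresponding statement at rank six requires a power of $1/\epsilon$.

### 3.2 Noisy completion

In the observation model of [SBW19], each entry of $M^*\in[0,1]^{n\times d}$ is sampled independently with probability $p_{\rm obs}$, where $n,d\ge2$. A sampled entry returns a Bernoulli variable with mean $M^*_{ij}$.

Let $\widehat M_{\rm LS}$ be their least squares estimator with a penalty on the permutation rank. Their Theorem 1(a) gives, with probability at least $1-e^{-c\max\{n,d\}\log(nd)}$,
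$$
\frac{\|\widehat M_{\rm LS}-M^*\|_F^2}{nd}\le C\,\mathcal R(M^*),\quad\text{where}\quad
\mathcal R(M^*):=\min_{M\in[0,1]^{n\times d}}\left\{\frac{\|M-M^*\|_F^2}{nd}+\frac{\max\{\bar\rho(M),1\}\log^{2.01}(nd)}{\min\{n,d\}\,p_{\rm obs}}\right\}.
$$

**Proposition 2.** *(a) Every $M^*\in[0,1]^{n\times d}$ of rank at most four satisfies*
$$
\mathcal R(M^*)\le\frac{C\log^{48}(nd)}{\min\{n,d\}\,p_{\rm obs}}.
$$

*(b) For infinitely many $n$, there is a matrix $M^*\in[0,1]^{n\times n}$ of rank at most six such that, when $p_{\rm obs}=1$,*
$$
\mathcal R(M^*)\ge c\,n^{-24/25}.
$$

By the lower bound in [SBW19, Theorem 1(b)], part (a) shows that $\widehat M_{\rm LS}$ is minimax optimal up to logarithmic factors over all matrices of rank at most four.

At rank six and $p_{\rm obs}=1$, low-rank methods attain error $1/n$ up to logarithmic factors [KLT11]. Part (b) shows that the oracle inequality cannot recover this rate. It is a statement about the oracle bound, and is not a lower bound on the risk of $\widehat M_{\rm LS}$ itself.

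## 4 Proofs

We write $\circ$ for the entrywise product and $\mathbf 1_S$ for the indicator matrix of a set $S$. A scalar added to a matrix is added to every entry. A *rectangle* is the product of a set of rows and a set of columns. We use four elementary facts.

**(F1) Closure.** Bimonotonicity is preserved by multiplying by a real scalar, adding a constant, and taking submatrices. For non-negative matrices, it is also preserved by padding with zero rows and columns. Hence $\bar\rho$ is subadditive, is invariant under multiplication by a positive scalar, and does not increase on submatrices. If the entries are partitioned into rectangles, then $\bar\rho$ is at most the sum of its values on those rectangles.

**(F2) Stacking.** Give the rows and columns integer labels $\phi(i)$ and $\psi(j)$. The *blocks* are the rectangles on which $\phi(i)$ and $\psi(j)$ both equal a given integer. Suppose that $Q$ equals $\gamma$ where $\phi(i)>\psi(j)$, equals $0$ where $\phi(i)<\psi(j)$, and is bimonotone with entries in $[0,\gamma]$ on each block. Then $Q$ is bimonotone. To see this, sort the rows by increasing label and the columns by decreasing label, and break ties using the orderings of the blocks.

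**(F3) Staircases.** A *staircase of depth $D$* is a set
$$
S=\{(i,j):\phi(i)>\psi(j)\},\qquad\phi(i),\psi(j)\in\{0,\dots,2^D-1\}.
$$
Its indicator is bimonotone. Every upper level set of a bimonotone matrix with $n$ rows is a staircase of depth $\lceil\log_2(n+1)\rceil$. A staircase containing $(i,j)$ and $(i',j')$ also contains $(i,j')$ or $(i',j)$.

Let $S_k$ consist of the pairs in $S$ whose labels first differ in the $k$th most significant bit. The *layers* $S_1,\dots,S_D$ partition $S$. Each layer is a union of rectangles, one for each common prefix, and no two of these share a row or column. This is the standard dyadic decomposition of a triangle (see, e.g., [KP70]).

**(F4) Bounded factors.** A matrix of rank at most $r$ with entries in $[-\gamma,\gamma]$ can be written as $\langle u_i,v_j\rangle$ with $u_i\in[-\gamma,\gamma]^r$ and $v_j\in[-1,1]^r$. Indeed, choose among its columns a basis of maximal volume, and apply Cramer's rule.

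### 4.1 Proof of Theorem 1(a)

We first approximate $M$, with small relative error, by a positive combination of staircases. We then show that the staircases can absorb the error exactly. The proof rests on four lemmas, which are proved at the end of this subsection.

The first lemma is the only place where we need rank four rather than bounded rank.

**Lemma 1.** *Suppose that*
$$
T_{ij}=\alpha_i+\beta_j+p_is_j+t_iq_j\ge0\qquad\text{for all }i,j, \tag{2}
$$
*where all parameters lie in $(-2,2)$. Then there are convex, $4$-Lipschitz functions $f_i,g_j:\mathbb R\to[0,\infty)$, bounded by $44$ on $[-6,6]$, such that*
$$
T_{ij}=g_j(t_i)+f_i(s_j).
$$

Set $\tau=1/(4\kappa)$ and $L=\lceil\log_2(64\kappa)\rceil$. The *dyadic intervals of level $k$* are the $2^k$ equal half-open intervals that partition $[-2,2)$.

**Lemma 2.** *Let $g$ have the properties listed in Lemma 1. Then $[-2,2)$ has a partition into dyadic intervals of level at most $L$, with at most $CL$ intervals of each level, such that each interval $J$ satisfies*
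$$
|g(t)-g(t')|\le\frac{|t-t'|}{|J|}\Big(\inf_Jg+\tau\Big)\qquad\text{for all }t,t'\in J. \tag{3}
$$

We call these intervals the *pieces* of $g$.

A matrix is *block diagonal* if it vanishes outside the blocks of some labeling, as in (F2). When the blocks have rank one, these are the spiky matrices of [HMR+26].

**Lemma 3.** *Let $B$ be block diagonal, with blocks of rank at most $r$ and entries in $[-\gamma,\gamma]$. Then $B$ is a sum of $8r$ bimonotone matrices with entries in $[-\gamma,\gamma]$.*

Restricting a bimonotone matrix to a staircase can produce the identity matrix, which has full permutation rank. The last lemma shows that adding a modest constant prevents this.

**Lemma 4.** *Let $S$ be a staircase of depth $D$, and let $Q$ be bimonotone with entries in $[-\gamma,\gamma]$. The orderings of $Q$ need not be related to $S$. If $w\ge2D\gamma$, then*
$$
\bar\rho\big(\mathbf 1_S\circ(w+Q)\big)\le3D+1.
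$$

We now prove the theorem. Let $\theta=2^{-m}\le1/100$ be a parameter, to be chosen in Step 4.

**Step 1: Reduction to the form (2).** Delete the zero rows and columns, and scale $M$ so that its non-zero entries lie in $[1/\kappa,1]$. By (F4), $M_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in[-1,1]^4$. The Euclidean norms of these vectors lie in $[1/(2\kappa),2]$.

Partition the unit sphere into a constant number of sets of diameter at most $1/5$. Group the rows and columns according to the directions of their vectors. Fix one row group and one column group, with representative unit vectors $u$ and $v$.

There are orthonormal vectors $e_1,e_2$ with $\langle u,e_1\rangle,\langle v,e_2\rangle\ge1/\sqrt2$. To obtain them, rotate each of $u$ and $v$ by at most $\pi/4$ within a plane containing both. Within the two groups, we then have
$$
\mu_i:=\langle u_i,e_1\rangle\ge\tfrac12\|u_i\|_2,\qquad\nu_j:=\langle v_j,e_2\rangle\ge\tfrac12\|v_j\|_2.
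$$
In an orthonormal basis extending $e_1,e_2$, write
$$
u_i=\mu_i(1,\alpha_i,p_i,t_i),\qquad v_j=\nu_j(\beta_j,1,s_j,q_j).
$$
All six parameters have absolute value at most $\sqrt3$. Thus $M_{ij}=\mu_i\nu_jT_{ij}$ with $T$ as in (2). Since $\mu_i,\nu_j\in[\tau,2]$, every non-zero entry of $T$ is at least $\tau$.

Split the groups further, so that each of $\mu_i$ and $\nu_j$ varies by a factor of at most $1+\theta$. Altogether this gives $O(L^2/\theta^2)$ submatrices. From now on, $M$ denotes one of them, multiplied by a constant so that
$$
T\le M\le(1+\theta)^2T\quad\text{entrywise}. \tag{4}
$$
It still has rank at most four.

**Step 2: Approximation by staircases.** Apply Lemma 1 to $T$, and Lemma 2 to each $g_j$ and $f_i$. Cut each piece into $1/\theta$ equal *cells*. Define the values
$$
\lambda_k=\tau\big((1+\theta)^k-1\big),\qquad k\ge0.
$$
Only $O(L/\theta)$ of them are at most $44$. Let $\hat g_j(t)$ be the largest $\lambda_k$ not exceeding the infimum of $g_j$ on its cell containing $t$. By (3),
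$$
\hat g_j\le g_j\qquad\text{and}\qquad g_j+\tau\le(1+\theta)^2(\hat g_j+\tau).
$$
Define $\hat f_i$ in the same way, and set
$$
P_{ij}:=\hat g_j(t_i)+\hat f_i(s_j).
$$

If $T_{ij}=0$, then $P_{ij}=M_{ij}=0$. Otherwise $T_{ij}\ge\tau$, and
$$
0\le T_{ij}-P_{ij}\le3\theta(P_{ij}+2\tau)\le9\theta T_{ij}.
$$
Combining this with (4), we can write
$$
M=P\circ(1+E),\qquad0\le E\le20\theta, \tag{5}
$$
where $E$ is defined to be zero wherever $P$ is zero.

For $k\ge1$, the set $\{t:\hat g_j(t)<\lambda_k\}$ is the union of the cells that meet $\{g_j<\lambda_k\}$. By convexity, it is an interval or is empty. Hence $\{(i,j):\hat g_j(t_i)\ge\lambda_k\}$ is the disjoint union of two sets
$$
\{(i,j):t_i<t_j^-\}\qquad\text{and}\qquad\{(i,j):t_i\ge t_j^+\},
$$
where $t_j^-\le t_j^+$ are endpoints of dyadic intervals of level $L+m$. Both sets are staircases of depth $D:=L+m+1$. The same argument applies to $\hat f_i$. Summing over $k$ with weights $\lambda_k-\lambda_{k-1}$ gives
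$$
P=\sum_Sw_S\mathbf 1_S,\qquad w_S>0, \tag{6}
$$
where the sum has $O(L/\theta)$ staircases of depth $D$.

**Step 3: Structure of the error.** For an entry $(i,j)$, let $J$ be the piece of $g_j$ containing $t_i$, and let $I$ be the piece of $f_i$ containing $s_j$. Say that $(i,j)$ has *type* $\sigma=(k,a,l,b)$ if $J$ is the $a$th piece of level $k$ of $g_j$, and $I$ is the $b$th piece of level $l$ of $f_i$.

By Lemma 2, the types range over a set of size $K=O(L^4)$. It is essential that $K$ does not depend on $\theta$. Let $E_\sigma$ equal $E$ on the entries of type $\sigma$ and zero elsewhere, so that $E=\sum_\sigma E_\sigma$.

Fix $\sigma=(k,a,l,b)$, and label the rows and columns by pairs of intervals:

- Row $i$ has label $(J_i,I_i)$, where $J_i$ is the dyadic interval of level $k$ containing $t_i$, and $I_i$ is the $b$th piece of level $l$ of $f_i$.
- Column $j$ has label $(J'_j,I'_j)$, where $J'_j$ is the $a$th piece of level $k$ of $g_j$, and $I'_j$ is the dyadic interval of level $l$ containing $s_j$.

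A row or column without the required piece receives a label used nowhere else. An entry has type $\sigma$ exactly when its two labels agree, so $E_\sigma$ is block diagonal.

Next, group the rows according to which of the $1/\theta$ equal subintervals of $J_i$ contains $t_i$, counting from the left. Group the columns likewise by the position of $s_j$ in $I'_j$. This gives at most $\theta^{-2}$ rectangles.

Consider the rectangle with row position $y$ and column position $z$. At its entries of type $\sigma$, the number $\hat g_j(t_i)$ is the value of $\hat g_j$ on the $y$th cell of $J'_j$, so it depends only on $j$. Similarly, $\hat f_i(s_j)$ depends only on $i$. Split this rectangle according to these two values, assigning the rows and columns without the required piece arbitrarily.

We obtain a partition into $O(L^2/\theta^4)$ rectangles. On each of them, $P$ takes a single value $\pi$ at all entries of type $\sigma$. If $\pi=0$, then $E_\sigma$ vanishes on the rectangle. Otherwise, its blocks there are submatrices of $M/\pi-1$, and have rank at most five. By (5) and Lemma 3, on each rectangle we have
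$$
E_\sigma=\sum_{\ell=1}^{40}Q^\ell,\qquad Q^\ell\text{ bimonotone with entries in }[-20\theta,20\theta]. \tag{7}
$$

**Step 4: Absorbing the error.** Let $\theta$ be the largest power of two not exceeding $c_0L^{-5}$, where $c_0$ is a small universal constant. Then $D\le CL\log(1/c_0)$, so we can fix $c_0$ such that
$$
\frac1{40K}\ge2D\cdot20\theta. \tag{8}
$$
By (5) and (6),
$$
M=\sum_S\sum_\sigma w_S\,\mathbf 1_S\circ\Big(\frac1K+E_\sigma\Big).
$$
On each rectangle of the partition for $\sigma$, equation (7) gives
$$
\mathbf 1_S\circ\Big(\frac1K+E_\sigma\Big)=\sum_{\ell=1}^{40}\mathbf 1_S\circ\Big(\frac1{40K}+Q^\ell\Big).
$$
By (8) and Lemma 4, this matrix has permutation rank $O(L)$.

There are $O(L^{12})$ submatrices in Step 1. Each has $O(L^6)$ staircases, $O(L^4)$ types, and $O(L^{22})$ rectangles per type. By (F1), the original matrix has permutation rank $O(L^{12+6+4+22+1})=O(L^{45})$. ∎

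It remains to prove the four lemmas.

**Proof of Lemma 1.** Define
$$
h(s,t):=\min_\omega\Big\{\sum_j\omega_j(\beta_j+q_jt)+2\Big|s-\sum_j\omega_js_j\Big|\Big\},
$$
where $\omega$ ranges over probability vectors on the columns. The function $h$ is concave in $t$, being a minimum of affine functions. It is convex in $s$, because the expression in braces is jointly convex in $(s,\omega)$. It is $2$-Lipschitz in each variable. Set
$$
g_j(t):=\beta_j+q_jt-h(s_j,t),\qquad f_i(s):=\alpha_i+p_is+h(s,t_i).
$$
These functions are convex and $4$-Lipschitz, and $g_j(t_i)+f_i(s_j)=T_{ij}$.

Taking $\omega$ to be the point mass at $j$ shows that $g_j\ge0$. For any $\omega$, averaging (2) over $j$ gives
$$
\sum_j\omega_j(\beta_j+q_jt_i)\ge-\alpha_i-p_i\sum_j\omega_js_j\ge-\alpha_i-p_is-2\Big|s-\sum_j\omega_js_j\Big|.
$$
Hence $f_i\ge0$. Finally, $g_j(t_i)$ and $f_i(s_j)$ are at most $T_{ij}\le12$, so both functions are at most $12+4\cdot8=44$ on $[-6,6]$. ∎

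**Proof of Lemma 2.** Start from $[-2,2)$, and repeatedly bisect every interval that violates (3). An interval of level $L$ has $4|J|\le\tau$ and so satisfies (3). The process therefore stops by level $L$. It suffices to show that $O(L)$ intervals of each level violate (3).

Let $3J\subseteq[-6,6]$ be the closed interval with the same center as $J$ and three times its length. By convexity, the Lipschitz constant of $g$ on $J$ is at most $(\max_{3J}g-\min_{3J}g)/|J|$. If $J$ violates (3), it follows that
$$
\max_{3J}(g+\tau)>2\min_{3J}(g+\tau).
$$
Thus $\log(g+\tau)$ has variation at least $\log2$ on $3J$. This function has at most two intervals of monotonicity, so its total variation on $[-6,6]$ is at most $2\log(45/\tau)=O(L)$. At a fixed level, each point lies in the interiors of at most three of the intervals $3J$. The claim follows. ∎

**Proof of Lemma 3.** Factor each block using (F4), and split every factor into its positive and negative parts. This writes $B$ as a signed sum of $4r$ block-diagonal matrices $B'$, whose blocks are outer products of non-negative vectors and have entries in $[0,\gamma]$. Number the labels by integers, and let $U=\{(i,j):\phi(i)>\psi(j)\}$. By (F2), both terms on the right of
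$$
B'=(B'+\gamma\mathbf 1_U)-\gamma\mathbf 1_U
$$
are bimonotone with entries in $[0,\gamma]$. ∎

**Proof of Lemma 4.** By scaling, assume that $\gamma=1$. For each layer $S_k$ of $S$, define
$$
Q_k:=(1+Q)\circ\mathbf 1_{S_k}+2\cdot\mathbf 1_{S\setminus S_k}.
$$
Let $R_k\supseteq S_k$ be the rectangle on which the $k$th bit of $\phi(i)$ is one and the $k$th bit of $\psi(j)$ is zero. On $R_k$, compare the prefixes of length $k-1$ of the two labels. The matrix $Q_k$ equals $2$ where the row prefix is larger, $0$ where it is smaller, and $1+Q\in[0,2]$ where the prefixes agree. By (F2), $Q_k$ is bimonotone on $R_k$.

The complement of $R_k$ is a disjoint union of two rectangles, on which $Q_k=2\cdot\mathbf 1_S$. Hence $\bar\rho(Q_k)\le3$. Since the layers partition $S$,
$$
\mathbf 1_S\circ(w+Q)=\sum_{k=1}^DQ_k+(w-2D+1)\mathbf 1_S,
$$
which proves the lemma. ∎

### 4.2 Proof of Theorem 1(b)

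We adapt the argument for the chromatic number of shift graphs [EH68]. Fix an integer $k\ge1$, and set $q=2^{k+2}$ and $B=kq^2$. Consider
$$
M_{(x,a),(y,b)}=B^{a-b}(x-y)^2,\qquad x,y\in[q],\quad a,b\in[2k].
$$
This matrix has rank at most three and spread at most $B^{4k}q^2=2^{O(k^2)}$. It suffices to prove that $\bar\rho(M)>k$.

Suppose instead that $M=\sum_{\ell=1}^kQ^\ell$ with each $Q^\ell$ non-negative and bimonotone. The staircases $S^\ell=\{Q^\ell\ge1/k\}$ cover every entry with $x\ne y$ and $a=b$. They contain no entry with $x=y$ or with $a<b$, since such entries are smaller than $1/k$. For $a\in[2k+1]$, define
$$
\mathcal C(x,a):=\{\ell:((x,a'),(z,a'))\in S^\ell\text{ for some }z\text{ and some }a'\ge a\}.
$$

We claim that
$$
\mathcal C(x,a)\not\subseteq\mathcal C(y,a+1)\qquad\text{whenever }x\ne y\text{ and }a\in[2k]. \tag{9}
$$
Choose $\ell$ with $((x,a),(y,a))\in S^\ell$, so that $\ell\in\mathcal C(x,a)$. If also $\ell\in\mathcal C(y,a+1)$, then $((y,a'),(z,a'))\in S^\ell$ for some $z$ and some $a'>a$. By (F3), $S^\ell$ then contains $((x,a),(z,a'))$ or $((y,a'),(y,a))$. Both entries were excluded above, which proves (9).

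For each $x$, the sets $\mathcal C(x,a)\subseteq[k]$ decrease with $a$, and so change at most $k$ times. Hence there is an $a\in[2k]$ such that $\mathcal C(x,a)=\mathcal C(x,a+1)$ for at least $q/2$ values of $x$. By (9), these values of $x$ have distinct sets $\mathcal C(x,a)$. This gives $q/2\le2^k$, a contradiction. ∎

### 4.3 Proof of Theorem 2

**Part (a).** We may assume that $n$ exceeds a universal constant. Call $y-ax-b$ the *residual* of the pair $((a,b),(x,y))$. For measurable $A,B\subseteq[0,1)^2$, define
$$
G(u):=\iiint\mathbf 1_A(a,b)\,\mathbf 1_B(x,ax+b+u)\,da\,db\,dx.
$$
The integral of $G$ over an interval is the measure of the pairs in $A\times B$ whose residual lies in that interval.

**Lemma 5.** *For all real $u$, we have $|G(u)-G(0)|\le\sqrt{4\pi|u|\operatorname{area}(A)\operatorname{area}(B)}$.*

Set $\delta=n^{-2/5}$, so that $4/N\le\delta\le1/8$. Call an entry of the matrix *marked* if its residual lies in $[\delta,2\delta]$. For each choice of $a,x\le\frac12$ and $b\le\frac14$, at least $\delta N/2$ values of $y$ give a marked entry. Thus there are at least $c\delta n^2$ marked entries.

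Call a set of entries *separated* if all its residuals exceed $4/N$ in absolute value. Consider a separated rectangle $A_0\times B_0$. Replace each grid point by the square of side $1/N$ having that point as its lower left corner, and let $A$ and $B$ be the resulting sets. Residuals change by at most $4/N$. Therefore $G(0)=0$, and each marked entry contributes measure $n^{-2}$ to the residuals in $[0,3\delta]$. By Lemma 5, the number of marked entries in $A_0\times B_0$ is at most
$$
n^2\int_0^{3\delta}G(u)\,du\le Cn\delta^{3/2}\sqrt{|A_0||B_0|}\le Cn\delta^{3/2}\big(|A_0|+|B_0|\big).
$$
Summing over the rectangles in each layer, as in (F3), shows that a separated staircase of depth $O(\log n)$ has at most $Cn^2\delta^{3/2}\log n$ marked entries.

Now let $M=\sum_{\ell=1}^\rho Q^\ell$ with each $Q^\ell$ non-negative and bimonotone. A marked entry of $M$ is at least $\delta^2-1/n\ge\delta^2/2$. Hence the staircases $\{Q^\ell\ge\delta^2/(2\rho)\}$ cover all marked entries.

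If $\rho\ge\delta^2n/34=n^{1/5}/34$, there is nothing to prove. Otherwise, every entry of these staircases satisfies
$$
Z_{ij}\ge\frac{\delta^2}{2\rho}-\frac1n>\frac{16}n,
$$
so the staircases are separated. It follows that $c\delta n^2\le C\rho n^2\delta^{3/2}\log n$, which gives the claimed bound.

**Part (b).** The matrix $Z+1/n$ has rank at most six and spread at most $4n+1$. The lower bound follows by applying part (a) to it.

For the upper bound, scale $M$ so that its non-zero entries lie in $[1/\kappa,1]$, and factor it using (F4). Set $\gamma=1/(8(r+1)\kappa)$. Group the rows and columns by partitioning $[-1,1]^r$ into cubes of side at most $\gamma/(2r)$. Within each resulting rectangle, the entries differ by at most $\gamma$.

If the rectangle is not identically zero, it has an entry $w\ge1/\kappa$. Lemma 3, applied with a single block, writes $M-w$ on this rectangle as a sum of $8(r+1)$ bimonotone matrices with entries in $[-\gamma,\gamma]$. Adding $w/(8(r+1))\ge\gamma$ to each makes them non-negative. Therefore
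$$
\bar\rho(M)\le8(r+1)\lceil4r/\gamma\rceil^{2r}\le(Cr^2\kappa)^{2r}. \qquad ∎
$$

**Proof of Lemma 5.** Take Fourier transforms in the second variable:
$$
U_\xi(a)=\int\mathbf 1_A(a,b)e^{-2\pi\mathrm i\xi b}\,db,\qquad V_\xi(x)=\int\mathbf 1_B(x,y)e^{-2\pi\mathrm i\xi y}\,dy.
$$
Parseval's identity and Fubini's theorem give
$$
G(u)=\int e^{2\pi\mathrm i\xi u}H(\xi)\,d\xi,\qquad H(\xi):=\iint\overline{U_\xi(a)}\,V_\xi(x)\,e^{2\pi\mathrm i\xi ax}\,da\,dx.
$$
For $\xi\ne0$, Plancherel's theorem shows that the function $a\mapsto\int V_\xi(x)e^{2\pi\mathrm i\xi ax}\,dx$ has $L^2(\mathbb R)$ norm $|\xi|^{-1/2}\|V_\xi\|_2$. Hence $|H(\xi)|\le|\xi|^{-1/2}\|U_\xi\|_2\|V_\xi\|_2$. Since $|e^{2\pi\mathrm i\xi u}-1|\le\sqrt{4\pi|\xi u|}$, we obtain
$$
|G(u)-G(0)|\le\sqrt{4\pi|u|}\int\|U_\xi\|_2\|V_\xi\|_2\,d\xi.
$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the last integral is at most $\sqrt{\operatorname{area}(A)\operatorname{area}(B)}$. ∎

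### 4.4 Proof of Proposition 1

Assume that $M\ne0$. Write $M_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^4$, and let $(i_0,j_0)$ be the position of a largest entry. With $\eta=\epsilon/2$, define
$$
M'_{ij}=\big\langle(1-\eta)u_i+\eta u_{i_0},\ (1-\eta)v_j+\eta v_{j_0}\big\rangle.
$$
The matrix $M'$ has rank at most four, and each of its entries is a convex combination of four entries of $M$. The weight on $M_{ij}$ is $(1-\eta)^2\ge1-\epsilon$, which gives the error bound. The weight on the largest entry is $\eta^2$, so $M'$ has spread at most $4/\epsilon^2$. Theorem 1(a) completes the proof. ∎

### 4.5 Proof of Proposition 2

Part (a) follows from Proposition 1 with $\epsilon=1/(nd)$.

For part (b), let $Z$ be the matrix (1) of size $n_0\times n_0$, and set $n=n_0^5$. Obtain $M^*$ from $Z/4$ by repeating each row and column $n_0^4$ times. Consider any $M\in[0,1]^{n\times n}$. If
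$$
\frac{\|M-M^*\|_F^2}{n^2}>\frac1{16n_0^4}=\frac{n^{-4/5}}{16},
$$
then the first term in the definition of $\mathcal R(M^*)$ is large enough.

Otherwise, choose one copy of each row and each column uniformly at random. The expected squared Frobenius error on the resulting submatrix is at most $1/(16n_0^2)$. Hence some submatrix of $4M$ is within $1/n_0$ of $Z$ in every entry. Theorem 2(a) gives $\bar\rho(M)\ge cn^{1/25}/\log n$, so the second term is at least $cn^{-24/25}$. ∎

## 5 Discussion and future work

Up to polylogarithmic factors, the permutation-rank model contains the ordinary low-rank model through rank four, although the non-negative rank model already fails to do so at rank three. From rank six onward, neither the permutation-rank model nor the low-rank model contains the other.

The main open case is rank five, where our results give only
$$
c\sqrt{\log\kappa}\le\rho^*(5,\kappa)\le C\kappa^{10}.
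$$
At that rank, the construction in Lemma 1 leaves a third term that depends on two coordinates of the row and two of the column. We do not know how to approximate this term by staircases.

A second problem is to find the correct powers of $\log\kappa$ at ranks three and four. A third is to decide whether the permutation rank at these ranks is polylogarithmic in the dimensions, with no assumption on the spread.
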